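# Edgeworth expansions in total variation for the maximum likelihood estimator of the interval-valued GARCH model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Lian, Lu, Loveland and Blackhurst proved that the maximum likelihood estimator of their interval-valued GARCH (Int-GARCH) model is consistent and asymptotically normal. They assumed a compact parameter space, a known shape parameter and a finite second moment of the volatility. We remove these three assumptions and show that the law of the estimator has an asymptotic expansion of every order in total variation. The distance to the limit law is exactly of order $T^{-1/2}$. The results hold for all model orders, and zero coefficients are allowed when the first lag of the volatility is present. The expansions also hold for the Gaussian quasi-maximum likelihood estimator of a strictly stationary point-valued GARCH model of any order.

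## 1 Introduction

Daily price ranges carry information about volatility that closing prices miss. The Int-GARCH model of Sun et al. [21] uses this information by treating the daily return as a random interval whose center and radius share one conditional scale. Inference in the model rests on Theorem 5 of [21], which gives consistency and asymptotic normality of the maximum likelihood estimator (MLE). That theorem requires a square integrable scale, a compact parameter space and a known shape parameter $k$. Its authors expected joint estimation of $k$ to need much stronger conditions. The theorem does not say how accurate the normal approximation is.

For point-valued GARCH models the first order theory is well developed. On compact parameter sets, asymptotic normality needs no moments of the observations [3, 9, 20]. Zero coefficients lead to a projected normal limit [1, 10], and the nonstationary GARCH(1,1) model is treated in [11]. Kristensen and Rahbek [16] dispense with compactness for pure ARCH models, but keep a lower bound on the intercept.

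Less is known about the error of these approximations. The closest works are Linton [18], who computed expansions to order $T^{-1}$ for GARCH(1,1), and Corradi and Iglesias [6], who gave moment conditions for Edgeworth expansions of any order in that model. Jeong [14] studied second order accuracy of the residual bootstrap. Berry–Esseen bounds are available for scalar M-estimators of geometrically ergodic Markov chains [13], and for one-dimensional projections of quasi-likelihood estimators [7]. Jirak [15] obtained Edgeworth expansions for partial sums in volatility models. We know of no total variation expansion for a GARCH estimator, and of no higher order expansion for one when some coefficients vanish.

We prove three main results under strict stationarity.

1. The likelihood may be maximized over all nonnegative coefficients, all positive intercepts and all $k>0$. Outside an event of probability smaller than every power of $1/T$, the maximizer exists, is unique and is close to the true value.
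2. Its law has an expansion of every order, uniformly over all Borel sets. At a boundary point there is one expansion on each face of the parameter cone.
3. Under the errors of [21], the first correction term never vanishes. Hence $T^{-1/2}$ is the exact rate.

Several of our tools are borrowed. The passage from an estimator to a polynomial in normalized sums follows Bhattacharya and Ghosh [4], and the use of cumulants for dependent sums follows Götze and Hipp [12]. Replacing Cramér's condition by integration by parts is an established idea [17], and we use it with a splitting of the innovations, as Bally and Caramellino [2] do for independent sums. The main additional ingredients are a localization on the whole parameter cone and derivative bounds that need no moment assumption on the observations. Both come from the positivity of the recursion.

Section 2 collects preliminaries and Section 3 describes the model. Section 4 states the results, and Section 5 concludes. The proofs, followed by the lemmas they use, are in the Appendix.

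## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector or array, and $\|\cdot\|_n$ for the $L^n$ norm. The constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line. They may depend on the true model and on orders of moments and derivatives, but not on $T$ or on time indices. Estimates are asserted for large $T$.

The symbol $O(T^{-\infty})$ means $O(T^{-n})$ for every $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-\infty})$. We write $Y_T=\mathcal O(a_T)$ if $\|Y_T\|_n=O(a_T)$ for every $n$. In that case $|Y_T|\le T^\kappa a_T$ w.o.p. for each $\kappa>0$.

We use five known facts.

**(P1)** (Burkholder) If $Y_t$ are martingale differences with $\|Y_t\|_n\le1$, $n\ge2$, then $\|\sum_{t=1}^TY_t\|_n\le C_n\sqrt T$.

**(P2)** Suppose that $\sup_i\|Y_i\|_n<\infty$ for every $n$, and that $E|Y_i|^a\le C\rho^{l_i}$ for one $a\in(0,1]$. Then $\|Y_i\|_n\le C\rho^{l_i}$ for every $n$. Indeed, $(E|Y|^n)^2\le E|Y|^a\,E|Y|^{2n-a}$.

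**(P3)** ([5]) Let $\mathbf A_i$ be i.i.d. square matrices with $E\log^+|\mathbf A_1|<\infty$. If $\mathbf A_1\cdots\mathbf A_n\to0$ a.s., then $\lim n^{-1}E\log|\mathbf A_1\cdots\mathbf A_n|<0$.

**(P4)** ([8, Section 9]) If $Y_1,\dots,Y_T$ are real, $l$-dependent and bounded by $K$, the $j$th cumulant of their sum is at most $2^{j-1}j^{j-2}T(2l+1)^{j-1}K^j$ in absolute value.

**(P5)** (Meyer's inequalities, [19, Section 1.5]) Let $Z$ be standard normal in $\mathbb R^T$. Put $\partial_s=\partial/\partial Z_s$, $D=(\partial_1,\dots,\partial_T)$ and $\|Y\|_{j,n}=\sum_{i\le j}\|D^iY\|_n$. The adjoint $D^*u=\sum_s(Z_su_s-\partial_su_s)$ of $D$ satisfies
$$\|D^*u\|_{j,n}\le C_{j,n}\|u\|_{j+1,n},\qquad j\ge0,\ 1<n<\infty,$$
with a constant independent of $T$.

## 3 The Int-GARCH Model

### 3.1 Model specification

The return interval is $r_t=[\lambda_t-\delta_t,\lambda_t+\delta_t]$, where
$$\lambda_t=h_t\epsilon_t,\qquad \delta_t=h_t\eta_t,\qquad 
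h_t=\mu+\sum_{i=1}^p\alpha_i|\lambda_{t-i}|+\sum_{i=1}^q\beta_i\delta_{t-i}+\sum_{i=1}^w\gamma_ih_{t-i}.\tag{1}$$
Here $p,w\ge0$, $q\ge1$ and $m=\max(p,q,w)$. The parameter $\theta=(\mu,\alpha,\beta,\gamma)$ lies in $(0,\infty)\times[0,\infty)^{p+q+w}$, and a subscript $0$ marks true values. Thus $h_t=\theta_0\cdot X_t$, with
$$X_t=(1,|\lambda_{t-1}|,\dots,|\lambda_{t-p}|,\delta_{t-1},\dots,\delta_{t-q},h_{t-1},\dots,h_{t-w})^\top .$$
In [21] the errors are *normal–gamma*: $\epsilon_t\sim N(0,1)$ and $\eta_t\sim\Gamma(k_0,1)$, all independent.

### 3.2 Assumptions

**(A1)** The pairs $(\epsilon_t,\eta_t)$ are i.i.d., $\eta_t>0$, and $E\epsilon_t^2+E\eta_t=k_0+1$ with $k_0\ge0$. The variables $\epsilon_t$, $\eta_t$ and $\log\eta_t$ have moments of all orders. The law of $(\epsilon_t,\log\eta_t)$ dominates a positive multiple of the product of some probability law and a uniform law on an interval $[a_0,a_1]$, $a_0<a_1$.

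**(A2)** The process $(h_t,\epsilon_t,\eta_t)_{t\in\mathbb Z}$ is strictly stationary, with $0<h_t<\infty$.

**(A3)** The coordinates of $X_t$ are linearly independent random variables.

**(A4)** If $w\ge1$, then $\gamma_{0,1}>0$. If $w=0$, all coordinates of $\theta_0$ are positive.

**Remark 1.** These assumptions hold in the setting of [21, Theorem 5]. Normal–gamma errors satisfy (A1), and the coefficients there are positive. Condition (A3) is equivalent to invertibility of the information matrix (see the proof of Lemma 4), which that theorem presupposes. Lemma 6 gives a criterion for (A3) in terms of the coefficients. We assume no moment of $h_t$, so $Eh_t=\infty$ is allowed.

## 4 Parameter Estimation

### 4.1 Unrestricted maximum likelihood

We treat two cases together.

* *Known $k$.* Here $k=k_0$, $\vartheta=\theta$, and the errors need only satisfy (A1).
* *Unknown $k$.* Here $\vartheta=(\theta,k)$, and the errors are normal–gamma.

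The parameter space $\Theta\subset\mathbb R^d$ is all of $(0,\infty)\times[0,\infty)^{p+q+w}$, with an extra factor $(0,\infty)$ in the second case. In particular, we do not impose $\sum\gamma_i<1$.

Suppose that $r_{1-b},\dots,r_T$ are observed, where $b=b_T\ge0$. Compute $\tilde h_t=\tilde h_t(\theta)$ from the recursion in (1), replacing $|\lambda_t|$, $\delta_t$ and $\tilde h_t$ for $t\le-b$ by fixed nonnegative constants. We also allow $b=\infty$, which corresponds to conditioning on the whole past as in [21]. Then $\tilde h_t$ equals
$$h_t(\theta)=\sum_{j\ge0}c_j(\gamma)\Big(\mu+\sum_i\alpha_i|\lambda_{t-j-i}|+\sum_i\beta_i\delta_{t-j-i}\Big),\qquad \sum_{j\ge0}c_j(\gamma)x^j=\frac1{1-\sum_i\gamma_ix^i}.$$
Up to a constant, the log-likelihood is
$$l_T(\vartheta)=\sum_{t=1}^T\Big\{k\log\delta_t-\log\Gamma(k)-(k+1)\log\tilde h_t-\frac{\lambda_t^2}{2\tilde h_t^2}-\frac{\delta_t}{\tilde h_t}\Big\}.$$
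The first two terms are omitted for known $k$, and $l_T=-\infty$ if some $\tilde h_t$ is infinite. Let $\hat\vartheta_T$ maximize $l_T$ over $\Theta$; it is arbitrary if no maximizer exists. Except in Theorem 4, we assume

**(A5)** $b_T/\log T\to\infty$.

For example, it suffices to reserve $\lceil\log^2T\rceil$ observations for starting the recursion.

**Theorem 1.** *Assume (A1)–(A5), and let $\kappa>0$. With overwhelming probability, $l_T$ has a unique maximizer over $\Theta$ and $|\hat\vartheta_T-\vartheta_0|\le T^{-1/2+\kappa}$. In particular, $\hat\vartheta_T\to\vartheta_0$ almost surely.*

Consequently, Theorems 1–3 also hold for the maximizer over any subset of $\Theta$, compact or not, that contains a relative neighborhood of $\vartheta_0$.

### 4.2 Expansions in total variation

Put $\Lambda_t=\nabla h_t(\theta_0)/h_t$ and $\xi_t=\epsilon_t^2+\eta_t-k_0-1$. The score of one observation is
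$$\dot\ell_t=\big(\xi_t\Lambda_t,\ \log\eta_t-E\log\eta_t\big),$$
without the last coordinate if $k$ is known. Let $I=E\dot\ell_t\dot\ell_t^\top$, and let $J$ be minus the expected Hessian. For normal–gamma errors $J=I$. For known $k$ in general, $J=E(2\epsilon_t^2+\eta_t)\,E\Lambda_t\Lambda_t^\top$.

Let $\mathcal Z$ be the set of indices of the zero coordinates of $\vartheta_0$. For $A\subset\mathcal Z$, let $\Pi_A$ be the projection that sets the coordinates in $A$ to zero, and put
$$M_A=J\Pi_A+\mathrm{Id}-\Pi_A,\qquad O_A=\{v\in\mathbb R^d:\ v_i\le0\text{ for }i\in A,\ \ v_i>0\text{ for }i\in\mathcal Z\setminus A\}.$$
The matrix $M_A$ is block triangular, and it is invertible because $J$ is positive definite. Let $\varphi_A$ be the density of $N(0,M_A^{-1}IM_A^{-\top})$.

**Theorem 2.** *Assume (A1)–(A5). There are polynomials $P_{A,j}$, independent of $T$ and with $P_{A,0}=1$, such that the signed measures*
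$$Q_j(B)=\sum_{A\subset\mathcal Z}\int_{O_A}1_B(\Pi_Av)\,P_{A,j}(v)\,\varphi_A(v)\,dv$$
*satisfy, for every integer $r\ge0$,*
$$\sup_{B\ \mathrm{Borel}}\Big|P\big(\sqrt T(\hat\vartheta_T-\vartheta_0)\in B\big)-\sum_{j=0}^rT^{-j/2}Q_j(B)\Big|=O\big(T^{-(r+1)/2}\big).$$

If all coefficients are positive, only $A=\emptyset$ occurs. Then $Q_0=N(0,J^{-1}IJ^{-1})$, and each $Q_j$ has a polynomial density with respect to $Q_0$. In general, the Kuhn–Tucker conditions show that $Q_0$ is the law of the maximizer of $v\cdot N-\frac12v^\top Jv$ over $\{v:v_i\ge0,\ i\in\mathcal Z\}$, where $N\sim N(0,I)$.

The case $r=0$ is a Berry–Esseen bound in total variation. Its rate cannot be improved.

**Theorem 3.** *Assume (A2)–(A5) and normal–gamma errors, with $k$ known or unknown. Then*
$$\lim_{T\to\infty}\sqrt T\,\sup_{B\ \mathrm{Borel}}\big|P\big(\sqrt T(\hat\vartheta_T-\vartheta_0)\in B\big)-Q_0(B)\big|$$
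*exists and is finite and strictly positive.*

### 4.3 Starting values

Condition (A5) is not needed for the limit law. It cannot simply be dropped from Theorems 1 and 2.

**Theorem 4.** *Assume (A1)–(A4).*

*(i) For any sequence $b_T\ge0$, a maximizer exists with probability tending to one, and $\sqrt T(\hat\vartheta_T-\vartheta_0)$ converges in law to $Q_0$.*

*(ii) Let $b=0$ and $\beta_{0,1}>0$, with normal–gamma errors. There are $c,C>0$ such that, with probability at least $T^{-C}$, no maximizer lies within distance $c$ of $\vartheta_0$.*

### 4.4 Two special cases

**Corollary 1.** *Consider the Int-GARCH(1,1,1) model with normal–gamma errors, $\alpha_{0,1}\ge0$ and $\beta_{0,1},\gamma_{0,1}>0$. If*
$$E\log(\alpha_{0,1}|\epsilon_t|+\beta_{0,1}\eta_t+\gamma_{0,1})<0$$
*and (A5) holds, then Theorems 1–3 apply to its stationary solution, with $k$ known or unknown.*

**Corollary 2.** *Let $Y_t=\sigma_tz_t$, with $\sigma_t^2=\mu+\sum_{i\le q}\beta_iY_{t-i}^2+\sum_{i\le w}\gamma_i\sigma_{t-i}^2$, be a strictly stationary GARCH process. Suppose that the $z_t$ are i.i.d. with $Ez_t^2=1$, moments of all orders, and a bounded density that is bounded away from zero on some interval. If $w\ge1$, suppose that $\sum\beta_{0,i}x^i$ and $1-\sum\gamma_{0,i}x^i$ have no common zero and that $\beta_{0,q}+\gamma_{0,w}>0$. Then, under (A4) and (A5), Theorems 1 and 2 hold for the Gaussian quasi-maximum likelihood estimator.*

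## 5 Conclusion

Asymptotic normality of the Int-GARCH likelihood estimator needs neither compactness, nor a known shape parameter, nor moments of the returns. The normal law is the first term of a complete expansion in total variation, and its error is exactly of order $T^{-1/2}$.

The results have limits. We assume all moments of the errors, as holds in the model of [21], and do not count how many a given order requires. The constants are not claimed to be uniform in $\vartheta_0$. We do not cover nonstationary models, or boundary points that violate (A4). The latter include an Int-GARCH(1,1,1) model fitted to data with $\gamma_{0,1}=0$.

## 6 Appendix

We first fix notation. By Lemma 1, the process is a function of the errors. By (A1), we may therefore generate the errors from i.i.d. vectors $\omega_t=(\iota_t,\epsilon_t,\eta_t^*,Z_t)$ as follows. The variable $\iota_t$ is Bernoulli with $P(\iota_t=1)>0$, the variable $Z_t$ is standard normal and independent of the other three, and
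$$\log\eta_t=\begin{cases}a_0+(a_1-a_0)\Phi(Z_t),&\iota_t=1,\\ \log\eta_t^*,&\iota_t=0,\end{cases}$$
where $\Phi$ is the normal distribution function. Martingales refer to the filtration of $(\omega_t)$. The operators $\partial_s$ and $D$ act on $Z=(Z_1,\dots,Z_T)$ with all other variables fixed, and (P5) is applied conditionally on those variables. Derivatives in the parameter are written $\nabla$ or $\partial^\nu$.

Subtract from $l_T$ its value at $k=k_0$, $\tilde h_t=h_t$. The result is
$$L_T(\vartheta)=\sum_{t=1}^Tf_t(x_t,k),\qquad x_t=\log\frac{h_t}{\tilde h_t(\theta)},$$
where
$$f_t(x,k)=(k-k_0)\log\eta_t-\log\frac{\Gamma(k)}{\Gamma(k_0)}+(k+1)x-\frac{e^{2x}-1}2\epsilon_t^2-(e^x-1)\eta_t .$$
The first two terms are absent for known $k$. Let $\ell_t^{(\nu)}$ be the derivative $\partial^\nu$ at $\vartheta_0$ of $f_t(\log(h_t/h_t(\theta)),k)$. Put
$$S^{(1)}=T^{-1/2}\sum_{t=1}^T\dot\ell_t,\qquad W_t=X_t/h_t,\qquad\tau=T^{-1/5},\qquad B_T=\{\vartheta\in\mathbb R^d:|\vartheta-\vartheta_0|\le\tau\}.$$

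### 6.1 Proof of Theorem 1

Steps 1–3 do not use (A5). They show that w.o.p.
$$\text{every }\vartheta\in\Theta\text{ with }L_T(\vartheta)\ge-\sqrt T\text{ satisfies }|\vartheta-\vartheta_0|\le CT^{-9/40}=o(\tau).\tag{2}$$

**Step 1: one observation.** Regard $f_t$ as a function of $z=x$ for known $k$, and of $z=(x,\log(k/k_0))$ for unknown $k$. Let $U_t=C(1+\epsilon_t^2+\eta_t+|\log\eta_t|)$, with $C|\log|\epsilon_t||$ added for unknown $k$. This variable has all moments. For large $C$ we claim:

(a) $f_t(z)\le U_t-|x|$ for all $z$, and $f_t(z)\to-\infty$ as $|z|\to\infty$.

(b) On each bounded set, $|\nabla f_t(z)|\le CU_t$ and $Ef_t(z)\le-c|z|^2$.

For known $k$, (a) is clear when $x\le0$. When $x>0$, it follows from $(k_0+2)x-e^x\eta_t\le C(1+|\log\eta_t|)$.

For unknown $k$, put $y=e^x\eta_t$. Up to terms free of $z$,
$$f_t=\big[x-e^{2x}\epsilon_t^2/2\big]+\big[k\log y-y-\log\Gamma(k)\big].$$
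Since $\log\Gamma(k)\ge(k-\frac12)\log k-k$, the second bracket is at most
$$\tfrac12\log k-k\{y/k-1-\log(y/k)\}.$$
This tends to $-\infty$ as $k\to0$ or $k\to\infty$, uniformly for bounded $x$. Considering $k\le2y$ and $k>2y$ separately shows that it is also at most $C+\frac12\log^+y$. Together with $\frac52x-e^{2x}\epsilon_t^2/2\le C(1+|\log|\epsilon_t||)$, this gives (a).

The gradient bound in (b) is immediate. For known $k$, $Ef_t$ has a negative second derivative, and it vanishes at $0$ together with its first derivative. For unknown $k$, $-Ef_t$ is a Kullback–Leibler divergence, positive for $z\neq0$. Its Hessian in $(x,k)$ at $(0,k_0)$ is the nonsingular covariance matrix of $(-\xi_t,\log\eta_t)$. This proves (b).

By (a) and dominated convergence, there is $K\ge1$ such that
$$g_t^\infty=\max\{-2,\ \sup\nolimits_{|z|\ge K}f_t(z)\}$$
has mean at most $-1$. Let $g_t(z)=f_t(z)$ for $|z|\le K+1$, and $g_t(z)=g_t^\infty$ otherwise. Then, whenever $|z-z'|\le1$,
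$$|g_t|\le CU_t,\qquad Eg_t(z)\le-c(1\wedge|z|^2),\qquad f_t(z)\le g_t(z')+CU_t|z-z'|.\tag{3}$$

**Step 2: a finite net.** Put $\bar W_t=W_t/(1+|W_t|)$. By Lemmas 1 and 2, (A3) and (P1), the following hold w.o.p.:
$$\max_{1\le t\le T}U_t\le\sqrt T,\quad \max_{1\le t\le T}(h_t+|X_t|)\le e^T,\quad\sum_{t=1}^Tg_t^\infty\le-\frac T2,\quad\sum_{t=m+1}^T\bar W_t\bar W_t^\top\ge cT\,\mathrm{Id}.\tag{4}$$
Work on this event. Take $\vartheta\in\Theta$ with $L_T(\vartheta)\ge-\sqrt T$, and let $z_t$ be the corresponding argument of $f_t$.

For unknown $k$, the third bound in (4) forces $|\log(k/k_0)|<K$. By (a), $\sum|x_t|\le T^2$, so
$$e^{-2T^2}\le\tilde h_t\le e^{2T^2},\qquad1\le t\le T.$$
For $t>m$ we have $\tilde h_t=\theta\cdot\tilde X_t$, where $\tilde X_t$ is $X_t$ with each $h_{t-i}$ among its last $w$ coordinates replaced by $\tilde h_{t-i}$. By the last bound in (4) and $h_t\ge\mu_0$, each coordinate of $X_t$ exceeds a positive constant for some $t\in(m,T]$. Hence each coordinate of $\tilde X_t$ is at least $e^{-2T^2}$ for some such $t$. All coordinates of $\theta$ are therefore at most $e^{4T^2}$.

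Round the coordinates of $\theta$, and the numbers $\tilde h_1,\dots,\tilde h_m$, upward to the grid
$$\{(1+T^{-3})^j:j\in\mathbb Z\}\cap[e^{-T^3},e^{T^3}],$$
which has $O(T^6)$ points. Call the results $\theta'$ and $h_1',\dots,h_m'$. Define $h_t'$ for $t>m$ by the recursion with parameter $\theta'$. For $m<t\le T$,
$$\theta'\cdot\tilde X_t\le(1+T^{-3})\tilde h_t+Ce^{-T^3+2T^2}\le(1+2T^{-3})\tilde h_t.$$
Positivity and induction give $\tilde h_t\le h_t'\le(1+2T^{-3})^t\tilde h_t$.

Also round $\log(k/k_0)$ to a multiple of $T^{-2}$. We obtain arguments $z_t'$ with $|z_t-z_t'|\le3T^{-2}$. The sequence $(z_t')$ belongs to a family of predictable sequences indexed by a nonrandom set of at most $T^C$ points.

By (3), (P1) and a union bound, w.o.p. every sequence in this family satisfies
$$\sum_{t=1}^Tg_t(z_t')\le T^{11/20}-c\sum_{t=1}^T(1\wedge|z_t'|^2).$$
By (3) and (4), $L_T(\vartheta)\le\sum g_t(z_t')+1$. Therefore
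$$\sum_{t=1}^T(1\wedge|z_t|^2)\le CT^{11/20}.\tag{5}$$

**Step 3: identification.** Bound (5) gives $|k-k_0|\le CT^{-9/40}$. For $t>m$, let $\Delta_t=\max_{0\le i\le w}|x_{t-i}|$. Each coordinate of $\tilde X_t$ is within a factor $e^{\Delta_t}$ of that of $X_t$. Since $\theta\ge0$, it follows that
$$e^{-2\Delta_t}\le\theta\cdot W_t\le e^{2\Delta_t}.$$
Also $\theta_0\cdot W_t=1$. Thus, if $v=\theta-\theta_0\ne0$,
$$(1\wedge|v|^2)\Big(\frac v{|v|}\cdot\bar W_t\Big)^2\le1\wedge(v\cdot W_t)^2\le C\sum_{i=0}^w(1\wedge x_{t-i}^2).$$
Summing over $t$ and using (4) and (5) gives $1\wedge|v|^2\le CT^{-9/20}$. This proves (2).

**Step 4: a smooth root for each face.** Let $L_T^*$ be the function in Lemma 3. Fix $A\subset\mathcal Z$ and omit it from the notation. Put $R=\tau\sqrt T=T^{3/10}$ and define
$$G(v)=T^{-1/2}\nabla L_T^*(\vartheta_0+\Pi v/\sqrt T)-(\mathrm{Id}-\Pi)v,\qquad|v|\le R,$$
$$\Psi(y)=R^{-1}G(Ry)+My=(\tau T)^{-1}\nabla L_T^*(\vartheta_0+\tau\Pi y)+J\Pi y,\qquad|y|\le1.$$
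Lemmas 2 and 3 give the following bounds for the suprema over $|y|\le1$:

* $\Psi(0)=\mathcal O(R^{-1})$ and $\nabla\Psi=\mathcal O(T^{-1/2}+\tau)$.
* The $y$-derivatives of order $j\ge2$ are $\mathcal O(\tau^{j-1})$.
* Every derivative involving $D$ is $\mathcal O(R^{-1})$.

So $\Psi$ and all its derivatives are $\mathcal O(\tau)$. Hence
$$\mathcal N=\tau^{-1}\sum_{|\nu|\le d+1}\int_{|y|\le1}|\partial^\nu\Psi(y)|^2dy$$
is smooth in $Z$ and satisfies $D^j\mathcal N=\mathcal O(\tau)$ for all $j\ge0$. In particular, $\mathcal N\le1/2$ w.o.p.

On $\{\mathcal N<2\}$, Sobolev's inequality gives $\|\Psi\|_{C^1}\le C\sqrt\tau$. Then $y\mapsto M^{-1}\Psi(y)$ is a contraction of the unit ball into a ball of radius $C\sqrt\tau$. So $G$ has a unique zero $F=F_A$, and $|F|\le C\sqrt\tau R$. Moreover $\nabla G=-M+\nabla\Psi$ has a bounded inverse, $F$ is smooth in $Z$, and
$$|F|\le C|G(0)|=\mathcal O(1).\tag{6}$$

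**Step 5: the maximizer.** With overwhelming probability, (2) holds, $L_T=L_T^*$ on $B_T\cap\Theta$, $L_T(\vartheta_0)\ge-1$, and $\mathcal N<2$ for every $A$. The case $A=\emptyset$ shows that $-\nabla^2L_T^*\ge cT\,\mathrm{Id}$ on $B_T$. So $L_T$ has a unique maximizer on the compact convex set $B_T\cap\Theta$. By (2), this is the unique global maximizer $\hat\vartheta_T$, and $|\hat\vartheta_T-\vartheta_0|=o(\tau)$.

Let $A\subset\mathcal Z$ index the zero coordinates of $\hat\vartheta_T$. By the Kuhn–Tucker conditions,
$$v=\sqrt T(\hat\vartheta_T-\vartheta_0)+T^{-1/2}\nabla L_T^*(\hat\vartheta_T)$$
lies in $O_A$ and has $\Pi_Av=\sqrt T(\hat\vartheta_T-\vartheta_0)$. The bound on $\Psi$ gives $|v|=o(R)$. Since $G(v)=0$, we get $v=F_A$.

Conversely, if $F_A\in O_A$ for some $A$, then $\vartheta_0+\Pi_AF_A/\sqrt T$ satisfies the Kuhn–Tucker conditions. By concavity it equals $\hat\vartheta_T$, and this determines $A$. Thus, w.o.p. and for all $B$,
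$$1\{\sqrt T(\hat\vartheta_T-\vartheta_0)\in B\}=\sum_{A\subset\mathcal Z}1\{F_A\in O_A,\ \Pi_AF_A\in B\}.\tag{7}$$
The theorem follows from (6), (7) and the Borel–Cantelli lemma. ∎

### 6.2 Proof of Theorem 2

By (7), it suffices to show for each $A$ that the law of $F=F_A$ is within $O(T^{-(r+1)/2})$, in total variation, of the measure with density $\sum_{j\le r}T^{-j/2}P_{A,j}\varphi_A$. Estimates involving $F$ are understood on $\{\mathcal N<2\}$.

**Step 1: high frequencies.** By Lemma 3, every derivative of $G$ in $(v,Z)$ of positive order has supremum $\mathcal O(1)$ over $|v|\le R$. Repeated differentiation of $G(F)=0$ gives $D^jF=\mathcal O(1)$ for all $j\ge1$. Also
$$DF=-\nabla G(F)^{-1}(DG)(F)=M^{-1}DS^{(1)}+\mathcal O(\tau).$$
By Lemma 4, there is $c_0>0$ such that the $d\times d$ matrix $\sigma=DF\,DF^\top$ satisfies $\det\sigma\ge2c_0$ w.o.p.

Take smooth functions $\chi_0,\chi_1$ with values in $[0,1]$. Let $\chi_0=1$ on $[0,\frac12]$ and $\chi_0=0$ on $[1,\infty)$. Let $\chi_1=0$ on $(-\infty,c_0]$ and $\chi_1=1$ on $[2c_0,\infty)$. Put
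$$\chi=\chi_0(\mathcal N)\chi_1(\det\sigma),$$
extended by zero outside $\{\mathcal N<2\}$. Then $\chi=1$ w.o.p.

Call a random variable $Y$ *admissible* if it is smooth in $Z$, vanishes outside the closed set $\{\mathcal N\le1,\ \det\sigma\ge c_0\}$, and satisfies $D^jY=\mathcal O(1)$ for all $j\ge0$. The variable $\chi$ is admissible. For admissible $Y$, set
$$Y_i=D^*\Big(Y\sum_j(\sigma^{-1})_{ij}DF_j\Big).$$
By Cramer's rule and (P5), $Y_i$ is admissible. The chain rule and duality give $E[Y_ie^{\mathrm iu\cdot F}]=\mathrm iu_iE[Ye^{\mathrm iu\cdot F}]$. Iterating from $Y=\chi$ yields, for every $n$,
$$\big|E[\chi e^{\mathrm iu\cdot F}]\big|\le C_n(1+|u|)^{-n},\qquad u\in\mathbb R^d.\tag{8}$$

**Step 2: stochastic expansion.** Let $S$ be the vector of the sums
$$T^{-1/2}\sum_{t=1}^T(\ell_t^{(\nu)}-E\ell_t^{(\nu)}),\qquad1\le|\nu|\le r+2.$$
By Lemmas 2 and 3, $S=\mathcal O(1)$. Taylor's formula, Lemma 3 and (6) turn the equation $T^{-1/2}G(F)=0$ into
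$$\mathcal P(F/\sqrt T,S/\sqrt T)=\mathcal O(T^{-(r+2)/2}).$$
Here $\mathcal P(v,s)$ is a polynomial map independent of $T$, with $\mathcal P(0,s)=s^{(1)}$ and $\nabla_v\mathcal P(0,0)=-M$.

Near the origin, $\mathcal P(v,s)=0$ has a smooth solution $v(s)$, and $|v-v(s)|\le C|\mathcal P(v,s)|$. Expanding $v(s)$ gives, on an event of overwhelming probability,
$$F=\sum_{j=0}^rT^{-j/2}H_j(S)+\mathcal O(T^{-(r+1)/2}),\qquad H_0(S)=M^{-1}S^{(1)},\tag{9}$$
where $H_j$ is a homogeneous polynomial map of degree $j+1$.

**Step 3: low frequencies.** Insert (9) into $E[\chi e^{\mathrm iu\cdot F}]$, and expand $\exp(\mathrm iu\cdot\sum_{j\ge1}T^{-j/2}H_j(S))$ in powers of $T^{-1/2}$ up to order $r$. The error in the expectation is $O((1+|u|)^{r+1}T^{-(r+1)/2})$. What remains is a finite sum of terms $E[S^\nu e^{\mathrm iu\cdot H_0(S)}]$, each multiplied by a power of $T^{-1/2}$ and a real polynomial in $\mathrm iu$.

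Apply Lemma 5 to these terms. For $0<\kappa\le1/8$ and $|u|\le T^\kappa$, we get
$$E[\chi e^{\mathrm iu\cdot F}]=e^{-u^\top M^{-1}IM^{-\top}u/2}\sum_{j=0}^rT^{-j/2}p_j(\mathrm iu)+O\big(T^{-(r+1)/2+C_r\kappa}\big).\tag{10}$$
The $p_j$ are real polynomials, $p_0=1$, and $C_r$ does not depend on $\kappa$. Uniqueness of asymptotic expansions at fixed $u$ shows that $p_j$ does not depend on $r$. The coefficient of $T^{-j/2}$ in (10) is the Fourier transform of $P_{A,j}\varphi_A$ for a real polynomial $P_{A,j}$.

**Step 4: inversion.** By (8), the measure $B\mapsto E[\chi1_B(F)]$ has a continuous density. By (8), (10) and Fourier inversion, this density differs from $\sum_{j\le r}T^{-j/2}P_{A,j}\varphi_A$ by $O(T^{-(r+1)/2+(C_r+d)\kappa})$, uniformly on $\mathbb R^d$.

By (6) and Gaussian decay, both functions have $L^1$ norm $O(T^{-\infty})$ outside the ball of radius $T^\kappa$. Their $L^1$ distance is therefore $O(T^{-(r+1)/2+(C_r+2d)\kappa})$.

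Apply this with $r+1$ in place of $r$ and with $(C_{r+1}+2d)\kappa\le1/2$. Then discard the last term of the expansion, which is $O(T^{-(r+1)/2})$ in $L^1$. Since $\chi=1$ w.o.p., the proof is complete. ∎

### 6.3 Proof of Theorem 3

By Theorem 2 with $r=1$, the limit equals $\sup_B|Q_1(B)|<\infty$. On the nonempty open set $O_\emptyset$, the measure $Q_1$ has density $P_{\emptyset,1}\varphi_\emptyset$. So it suffices to show that the polynomial $p_1$ in (10) is nonzero when $A=\emptyset$.

In this case $M=J=I$. Let $S^{(2)}$ be the matrix formed by the second order coordinates of $S$, and let $\mathcal K$ be the array of expected third derivatives. Then
$$JH_1(S)=S^{(2)}H_0(S)+\tfrac12\mathcal K[H_0(S),H_0(S)].$$
Let $\mathbf e$ be the unit vector in the direction of $\mu$, and take $u=yJ\mathbf e$ with $y\in\mathbb R$. Then $u\cdot H_0(S)=yS_\mu$, where $S_\mu$ is the $\mu$-coordinate of $S^{(1)}$. Also $u\cdot H_1(S)=y\,\mathsf q(S)$ for the quadratic form $\mathsf q=\mathbf e^\top JH_1$.

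Let $N$ be centered Gaussian with the limiting covariance of $S$, and put $\mathbf m=\operatorname{Cov}(N,N_\mu)$. The Gaussian shift formula gives
$$E[\mathsf q(N)e^{\mathrm iyN_\mu}]=e^{-y^2I_{\mu\mu}/2}\{E\mathsf q(N)+(\mathrm iy)^2\mathsf q(\mathbf m)\}.$$
Moreover $H_0(\mathbf m)=J^{-1}I\mathbf e=\mathbf e$. By Lemma 5, the coefficient of $(\mathrm iy)^3$ in $p_1(\mathrm iu)$ is therefore
$$\tfrac16\lim\sqrt T\,ES_\mu^3+\lim\operatorname{Cov}(S^{(2)}_{\mu\mu},S_\mu)+\tfrac12\mathcal K_{\mu\mu\mu}.\tag{11}$$

The function $h_t(\theta)$ is affine in $\mu$, and the $\mu$-coordinate of $\Lambda_t$ is $V_t=\{(1-\sum\gamma_{0,i})h_t\}^{-1}$. Write $k=k_0$. The first three $\mu$-derivatives of one likelihood term are
$$\xi_tV_t,\qquad(k+1-3\epsilon_t^2-2\eta_t)V_t^2,\qquad(12\epsilon_t^2+6\eta_t-2k-2)V_t^3.$$
Put $\Xi=\sum_{t\ge1}E[\xi_0V_0V_t^2]$; this series converges by Lemma 2. We have $E\xi_t^2=k+2$ and $E\xi_t^3=2k+8$, and the $\xi_tV_t$ are martingale differences. Hence
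$$\begin{aligned}\lim\sqrt T\,ES_\mu^3&=(2k+8)EV_0^3+3(k+2)\Xi,\\
\lim\operatorname{Cov}(S^{(2)}_{\mu\mu},S_\mu)&=-(2k+6)EV_0^3-(k+2)\Xi,\\
\mathcal K_{\mu\mu\mu}&=(4k+10)EV_0^3.\end{aligned}$$
So (11) equals
$$\frac{k+1}3EV_0^3-\frac{k+2}2\,\Xi.$$

Finally, condition on all errors except those at time $0$. Then $V_0$ is fixed. By Lemma 1, $V_t^2$ is nonincreasing in each of the independent variables $|\epsilon_0|$ and $\eta_0$. The variable $\xi_0=(\epsilon_0^2-1)+(\eta_0-k)$ is a sum of centered increasing functions of them. Chebyshev's covariance inequality gives $E[\xi_0V_0V_t^2]\le0$. Thus $\Xi\le0$, and (11) is strictly positive. ∎

### 6.4 Proof of Theorem 4

(i) Let $L_T^\infty$ and $\hat\vartheta_T^\infty$ correspond to $b=\infty$. On $B_T\cap\Theta$, both $\tilde h_t(\theta)$ and $h_t(\theta)$ are at least $\mu_0/2$. By Lemma 1 and the mean value theorem, the $t$th terms of $L_T$ and $L_T^\infty$, and their gradients, differ there by at most
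$$C\rho^tK_b\Big(K_b+\sum_{j\ge0}\rho^j|X_{t-j}|\Big)(1+\lambda_t^2+\delta_t).$$
The random factor has a moment of some positive order that is bounded in $t$ and $b$. Hence $L_T-L_T^\infty$ and its gradient are $O_P(1)$, uniformly on $B_T\cap\Theta$.

In particular $L_T(\vartheta_0)=O_P(1)$. By (2) and continuity, with probability tending to one a maximizer exists and all maximizers lie in $B_T$.

Put $v=\hat\vartheta_T-\hat\vartheta_T^\infty$. Strong concavity of $L_T^\infty$ and the first order conditions at the two maximizers give
$$cT|v|^2\le\{\nabla L_T^\infty(\hat\vartheta_T^\infty)-\nabla L_T^\infty(\hat\vartheta_T)\}\cdot v\le\{\nabla L_T(\hat\vartheta_T)-\nabla L_T^\infty(\hat\vartheta_T)\}\cdot v.$$
So $v=O_P(1/T)$, and Theorem 2 for $b=\infty$ gives the claim.

(ii) If $\eta_0,\dots,\eta_{1-n}\ge2/\beta_{0,1}$, then $h_1\ge2^n\mu_0$. Taking $n$ of order $\log T$ shows that, with probability at least $T^{-C}$, we have $h_1\ge T^3$, $\eta_1\ge1$ and (4).

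On this event, if $|\vartheta-\vartheta_0|\le c$, then $\tilde h_1\le C$. Therefore $f_1\le CU_1+Cx_1-e^{x_1}\le-cT^3$, and $L_T(\vartheta)\le-cT^3+T^{3/2}$.

On the other hand, take $\mu=e^T$, $k=k_0$ and all other coefficients zero. Then $-CT\le x_t\le0$ for all $t$, so $L_T\ge-CT^2$. This exceeds every value near $\vartheta_0$. ∎

### 6.5 Proof of Corollary 1

Put $a_t=\alpha_{0,1}|\epsilon_t|+\beta_{0,1}\eta_t+\gamma_{0,1}$. By the law of large numbers, $\mu_0\sum_{n\ge0}a_{t-1}\cdots a_{t-n}$ converges and is a stationary solution. Conditions (A1) and (A4) are immediate, and Lemma 6 gives (A3). ∎

### 6.6 Proof of Corollary 2

Take $p=0$, $\epsilon_t=0$, $\eta_t=z_t^2$, $h_t=\sigma_t^2$ and the known value $k_0=0$. Then $l_T=-\sum(\log\tilde h_t+Y_t^2/\tilde h_t)$ is the Gaussian quasi-likelihood criterion. The conditions on $z_t$ give (A1), and Lemma 6 gives (A3). ∎

### 6.7 Lemmas

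Lemmas 1–5 assume (A1)–(A4). Lemma 3 also assumes (A5).

**Lemma 1.** *Let $\mathbf A_t$ be the $m\times m$ matrix whose first column has entries $a_{i,t}=\alpha_{0,i}|\epsilon_t|+\beta_{0,i}\eta_t+\gamma_{0,i}$, absent coefficients being zero, and which satisfies $\mathbf A_t\mathbf e_i=\mathbf e_{i-1}$ for $i\ge2$. There is $a\in(0,1)$ such that the following hold.*

*(i) $E|\mathbf A_{t-1}\cdots\mathbf A_{t-n}|^a\le C\rho^n$, and*
$$h_t=\mu_0\sum_{n\ge0}\mathbf e_1^\top\mathbf A_{t-1}\cdots\mathbf A_{t-n}\mathbf e_1.\tag{12}$$
*In particular, $Eh_t^a+E|X_t|^a<\infty$.*

*(ii) $\sum\gamma_{0,i}<1$, $c_j(\gamma_0)\le C\rho^j$ and $h_t\ge c_j(\gamma_0)h_{t-j}$. The vector $W_t$ has all moments.*

*(iii) For each $\kappa>0$, we have $|c_j(\gamma)|\le(1+\kappa)^jc_j(\gamma_0)$ for all $j$ on a complex neighborhood of $\gamma_0$. Near $\theta_0$,*
$$h_t(\theta)-h_t=(\theta-\theta_0)\cdot\sum_{j\ge0}c_j(\gamma)X_{t-j}.\tag{13}$$

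*(iv) For finite $b$ and $t\ge1$, the difference $d_t(\theta)=\tilde h_t(\theta)-h_t(\theta)$ depends only on $(\omega_s)_{s\le0}$. Near $\theta_0$, $|\partial^\nu d_t|\le C\rho^{t+b}K_b$, where $K_b\ge1$ is a function of $(\omega_s)_{s\le0}$, $\sup_bEK_b^a<\infty$, and $\rho$ does not depend on $\nu$.*

*Proof.* (i) Let $\mathbf h_t$ have first coordinate $h_t$, and $i$th coordinate $\sum_{j=i}^ma_{j,t+i-1-j}h_{t+i-1-j}$ for $i\ge2$. Then $\mathbf h_t=\mu_0\mathbf e_1+\mathbf A_{t-1}\mathbf h_{t-1}$. With $\mathbf P_n=\mathbf A_{t-1}\cdots\mathbf A_{t-n}$,
$$\mathbf h_t=\mu_0\sum_{j<n}\mathbf P_j\mathbf e_1+\mathbf P_n\mathbf h_{t-n}.$$
All terms are nonnegative, so $\mathbf P_n\mathbf e_1\to0$ a.s. Since $\mathbf P_n\mathbf e_i=\mathbf P_{n-i+1}\mathbf e_1$, we get $\mathbf P_n\to0$ a.s. By stationarity, $\mathbf P_n\mathbf h_{t-n}\to0$ in probability, which proves (12).

By (P3), $E\log|\mathbf P_{n_0}|<0$ for some $n_0$. Hence $E|\mathbf P_{n_0}|^a<1$ for small $a$. Independence and submultiplicativity give the stated bound.

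(ii) Iterating $h_t\ge\mu_0+\sum\gamma_{0,i}h_{t-i}$ gives $h_t\ge\mu_0\sum_n(\sum_i\gamma_{0,i})^n$. This proves the first two claims. The third follows by induction from $c_j=\sum_{i\le j}\gamma_ic_{j-i}$.

If $w=0$, then $W_t$ is bounded, because $\theta_0\cdot W_t=1$ and all coordinates of $\theta_0$ are positive. If $w\ge1$, use $h_{t-i}/h_t\le\gamma_{0,1}^{-i}$ and (A1).

(iii) The bound is trivial for $w=0$. Otherwise $c_{j-i}(\gamma_0)\le\gamma_{0,1}^{-i}c_j(\gamma_0)$. If the bound holds for indices below $j$, then
$$|c_j(\gamma)|\le(1+\kappa)^{j-1}\Big(1+|\gamma-\gamma_0|\sum_{i\le w}\gamma_{0,1}^{-i}\Big)c_j(\gamma_0).$$
This closes the induction for $\gamma$ near $\gamma_0$. Both sides of (13) are stationary solutions of $y_t=(\theta-\theta_0)\cdot X_t+\sum\gamma_iy_{t-i}$. Such a solution is unique when $\sum|\gamma_i|<1$.

(iv) For $t>-b$, $d_t$ solves the linear recursion with coefficients $\gamma$, started from zero, with forcing terms only at the times $1-b,\dots,m-b$. These terms depend only on the starting constants and on the process up to time $-b$. On a complex neighborhood of $\theta_0$ they are bounded by $CK_b$, where
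$$K_b=1+\sum_{j\ge0}\rho^j|X_{1-b-j}|.$$
Now use $|c_j(\gamma)|\le C\rho^j$ and Cauchy's estimates. ∎

For a function $Y$ of $(\omega_s)_{s\le0}$, let $Y_t$ be its shifts. Let $Y^{[l]}$ be obtained by replacing $(\omega_s)_{s<-l}$ with an independent copy. Write $Y\in\mathcal L_0$ if, for some $a\in(0,1]$,
$$E|Y|^a<\infty\quad\text{and}\quad E|Y-Y^{[l]}|^a\le C\rho^l\ \text{ for all }l.$$
Write $Y\in\mathcal L$ if in addition $Y$ has all moments. We use the same notation for the sequence of shifts, and coordinatewise for vectors.

**Lemma 2.** *The class $\mathcal L_0$ is closed under sums, products and Lipschitz maps. It contains $h_t$, $1/h_t$, $X_t$ and $\partial^\nu h_t(\theta_0)$. If $Y\in\mathcal L$, then for all $n$*
$$\|Y-E(Y\mid\omega_{-l},\dots,\omega_0)\|_n\le C\rho^l,\qquad\sum_{t=1}^T(Y_t-EY)=\mathcal O(\sqrt T).\tag{14}$$

*Proof.* Closure under sums and Lipschitz maps is clear. For products, halve $a$ and use the Cauchy–Schwarz inequality. Subadditivity of $x\mapsto x^a$ shows that $\mathcal L_0$ is also closed under $Y\mapsto\sum_{j\ge0}u_jY_{-j}$ when $|u_j|\le C\rho^j$. The listed memberships now follow from (12), (13) and $h_t\ge\mu_0$.

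Put $Y^{(l)}=E(Y\mid\omega_{-l},\dots,\omega_0)$ and $Y^{(-1)}=EY$. By Jensen's inequality and (P2), $\|Y-Y^{(l)}\|_n\le\|Y-Y^{[l]}\|_n\le C\rho^l$.

The sequence $Y_t^{(l)}-Y_t^{(l-1)}$ is centered and splits into $l+1$ subsequences, each with independent terms. By (P1), its sum has $L^n$ norm at most $C(l+1)\rho^l\sqrt T$. Summing over $l$ finishes the proof. ∎

**Lemma 3.** *We have $\ell_t^{(\nu)},\Lambda_t\in\mathcal L$, and $\|\partial_s\Lambda_t\|_n\le C\rho^{t-s}$ for $s<t$. There is a random function $L_T^*$ on $B_T$, smooth in $(\vartheta,Z)$, such that:*

*(i) $L_T^*=L_T$ on $B_T\cap\Theta$ w.o.p.;*

*(ii) $D^j\{\partial^\nu L_T^*(\vartheta_0)-\sum_{t=1}^T\ell_t^{(\nu)}\}=\mathcal O(T^{-\infty})$ for all $\nu$ and $j\ge0$;*

*(iii) $\sup_{B_T}|\partial^\nu L_T^*|=\mathcal O(T)$, and $\sup_{B_T}|D^j\partial^\nu L_T^*|=\mathcal O(\sqrt T)$ for $j\ge1$.*

*Proof.* Consider families $Y_t(\vartheta)$, $1\le t\le T$, that are smooth in $(\vartheta,Z)$ and such that $Y_t$ does not depend on $Z_s$ for $s>t$. Call such a family *tame* if, for all $\nu,l,n$ and all large $T$,
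$$\Big\|\sup_{B_T}|\partial^\nu\partial_{s_1}\cdots\partial_{s_l}Y_t|\Big\|_n\le C\rho^{t-s},\qquad s=\min(s_1,\dots,s_l,t).$$
Sums and products of tame families are tame. So are their images under smooth functions with bounded derivatives. Indeed, in each term of the Leibniz or chain rule one factor carries the earliest derivative, and Hölder's inequality applies. The families $\epsilon_t^2$, $\eta_t$ and $\log\eta_t$ are tame.

We claim that $y_t(\theta)=h_t(\theta)/h_t-1$ is tame. Let $X$ be a coordinate of $X_{t-j}$. By (12), $X$ and $h_t$ are sums of nonnegative monomials in which each $\eta_s$ has degree zero or one. Let $X^{\langle s\rangle}\le X$ and $h_t^{\langle s\rangle}\le h_t$ be the sums of the monomials that contain $\eta_s$. By Lemma 1(i),
$$E(X^{\langle s\rangle})^a\le C\rho^{(t-j-s)^+},\qquad E(h_t^{\langle s\rangle})^a\le C\rho^{t-s}.$$
Since $|\partial_s^l\eta_s|\le C\eta_s$, any mixed $Z$-derivative of $X$ that includes $\partial_s$ is bounded by $CX^{\langle s\rangle}$. The same holds for $h_t$. Thus, for $l\ge1$ and $s=\min s_i$,
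$$c_j(\gamma_0)\Big|\partial_{s_1}\cdots\partial_{s_l}\frac X{h_t}\Big|\le Cc_j(\gamma_0)\Big(\frac{X^{\langle s\rangle}}{h_t}+\frac X{h_t}\frac{h_t^{\langle s\rangle}}{h_t}\Big).\tag{15}$$

We bound the right side in two ways. By Lemma 1(ii) it is at most $C|W_{t-j}|$, so all its moments are bounded. Since $h_t\ge\mu_0$ and $c_j(\gamma_0)\le C\rho^j$, its moment of order $a/2$ is at most $C\rho^{j+t-s}$. By (P2), its $L^n$ norm is at most $C\rho_n^{j+t-s}$ for some $\rho_n<1$.

For $l=0$, the same argument gives the bound $C\rho_n^j$. The case $X=1$, $j=0$ shows that $1/h_t$ is tame.

Given $n$, choose $\kappa$ with $(1+\kappa)\rho_n<1$. By Lemma 1(iii) and Cauchy's estimates, $|\partial^\nu c_j(\gamma)|\le C(1+\kappa)^jc_j(\gamma_0)$ on $B_T$ for large $T$. We may therefore sum over $j$ in (13), and the claim follows.

Since $\Lambda_t=\nabla y_t(\theta_0)$, this gives the bound on $\partial_s\Lambda_t$. With Lemma 2 it also shows that $\partial^\nu y_t(\theta_0)\in\mathcal L$. Each $\ell_t^{(\nu)}$ is a polynomial in such variables and in $\epsilon_t^2,\eta_t,\log\eta_t$, so it lies in $\mathcal L$.

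We now define $L_T^*$. For finite $b$, let $\Omega_0=\{K_b\le\rho^{-b/2}\}$, with $\rho$ from Lemma 1(iv). By (A5), this event holds w.o.p. Put
$$\tilde y_t=y_t+1_{\Omega_0}d_t/h_t,$$
and $\tilde y_t=y_t$ if $b=\infty$. The factor $1_{\Omega_0}d_t$ does not depend on $Z$. It and its parameter derivatives are bounded by $C\rho^{b/2}=O(T^{-\infty})$. So $T^n(\tilde y_t-y_t)$ is tame for every $n$.

Let $\zeta$ be smooth with compact support, with $\zeta(y)=-\log(1+y)$ for $|y|\le1/2$. Define
$$L_T^*(\vartheta)=\sum_{t=1}^Tf_t(\zeta(\tilde y_t(\theta)),k).$$
As $y_t(\theta_0)=0$, we have $\sup_{B_T}|\tilde y_t|=\mathcal O(\tau)$ uniformly in $t$. A union bound shows that w.o.p. all these suprema are at most $1/2$. Together with $\Omega_0$, this gives (i).

The summands of $L_T^*$ are tame, which gives the first bound in (iii). For any tame family and $j\ge1$, Minkowski's inequality gives
$$\Big\|\sup_{B_T}\Big|D^j\partial^\nu\sum_tY_t\Big|^2\Big\|_n\le C\sum_{s_1,\dots,s_j}\Big(\sum_{t\ge\max s_i}\rho^{t-\min s_i}\Big)^2\le CT.$$
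This is the second bound in (iii).

Finally, $f_t(\zeta(\tilde y_t),k)-f_t(\zeta(y_t),k)$ is $\tilde y_t-y_t$ times a tame family. The same two bounds therefore give (ii). ∎

**Lemma 4.** *The matrices $I$ and $J$ are positive definite, and $DS^{(1)}(DS^{(1)})^\top\ge c\,\mathrm{Id}$ w.o.p.*

*Proof.* We have $h_t\Lambda_t=\sum_jc_j(\gamma_0)X_{t-j}$ and $X_t=h_t\Lambda_t-\sum_i\gamma_{0,i}h_{t-i}\Lambda_{t-i}$. By stationarity, $v\cdot\Lambda_t=0$ a.s. if and only if $v\cdot X_t=0$ a.s. So (A3) is equivalent to positive definiteness of $E\Lambda_t\Lambda_t^\top$.

The errors at time $t$ are independent of $\Lambda_t$, and $\operatorname{Var}\xi_t>0$ by (A1). For normal–gamma errors, $(\xi_t,\log\eta_t)$ has a nonsingular covariance matrix. The first claim follows.

Write $\sqrt T\,\partial_sS^{(1)}=Y_s+Y_s'$, where
$$Y_s=(\partial_s\log\eta_s)\,(\eta_s\Lambda_s,1),\qquad Y_s'=\sum_{t=s+1}^T\xi_t\,(\partial_s\Lambda_t,0).$$
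The last coordinate is omitted for known $k$. Then
$$T\,DS^{(1)}(DS^{(1)})^\top\ge\sum_sY_sY_s^\top+\sum_s\big(Y_s'Y_s^\top+Y_sY_s'^\top\big).$$
The sum $\sum_sY_s'Y_s^\top=\sum_t\xi_t\sum_{s<t}(\partial_s\Lambda_t,0)Y_s^\top$ is a martingale. By Lemma 3 its increments are bounded in every $L^n$, so it is $\mathcal O(\sqrt T)$. By Lemma 2, $\sum_sY_sY_s^\top=T\,EY_1Y_1^\top+\mathcal O(\sqrt T)$.

It remains to show that $EY_1Y_1^\top$ is nonsingular. If $(v,v')\cdot Y_1=0$ a.s., then $\eta_1\,v\cdot\Lambda_1+v'=0$ on $\{\iota_1=1\}$. On this event $\eta_1$ is nondegenerate and independent of $\Lambda_1$. Hence $v'=0$ and $v\cdot\Lambda_1=0$ a.s., so $v=0$. ∎

**Lemma 5.** *Let $Y\in\mathcal L$ be a centered vector and $S=T^{-1/2}\sum_{t=1}^TY_t$. Then $\Sigma=\lim\operatorname{Var}S$ exists; it may be singular. There are real polynomials $q_{\nu,j}$ such that, for all $\nu$, $r$ and $0<\kappa\le1/8$, uniformly in $|u|\le CT^\kappa$,*
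$$E[S^\nu e^{\mathrm iu\cdot S}]=e^{-u^\top\Sigma u/2}\sum_{j=0}^rT^{-j/2}q_{\nu,j}(\mathrm iu)+O\big(T^{-(r+1)(1/2-3\kappa)}\big).$$
*The term $j=0$ equals $E[N^\nu e^{\mathrm iu\cdot N}]$ with $N\sim N(0,\Sigma)$, and $q_{0,1}(z)=\frac16\lim\sqrt T\,E(z\cdot S)^3$.*

*Proof.* A joint cumulant of coordinates of $Y_{t_1},\dots,Y_{t_j}$ decays exponentially in the span $\max t_i-\min t_i$. To see this, split the times at their largest gap, and use (14) to replace the variables by two independent groups. The joint cumulant of the replacements is zero.

A pattern of times with span $n$ has $(T-n)^+$ translates in $[1,T]$. Hence the $j$th cumulant satisfies
$$\operatorname{cum}_j(z\cdot S)=T^{-j/2}\{T\mathsf a_j(z)+\mathsf b_j(z)\}+O(T^{-\infty})|z|^j.\tag{16}$$
Here $\mathsf a_j$ and $\mathsf b_j$ are real homogeneous polynomials of degree $j$, with $\mathsf a_1=\mathsf b_1=0$ and $\mathsf a_2(z)=z^\top\Sigma z$.

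Let $l=\lceil T^{1/16}\rceil$. Form $S'$ like $S$, from the centered versions of $E(Y_t1\{|Y_t|\le l\}\mid\omega_{t-l},\dots,\omega_t)$. By (14), $S-S'=\mathcal O(T^{-\infty})$. So (16) also holds for $S'$, and it suffices to prove the expansion for $S'$.

The new summands are $l$-dependent and bounded by $2l$. By (P4), for $|z|\le CT^\kappa$ and all $j$,
$$|\operatorname{cum}_j(z\cdot S')|/j!\le T\big(Cl^2|z|/\sqrt T\big)^j\le T(CT^{-1/4})^j,$$
with $C$ independent of $j$. The bound extends from real to complex $z$ by polarization, which costs a factor at most $(2e)^j$.

The cumulant series therefore converges on this ball. By analytic continuation, its exponential is $Ee^{z\cdot S'}$. Use (16) for a large fixed number of terms, and the last bound for the rest. This gives
$$Ee^{z\cdot S'}=\exp\Big\{\tfrac12z^\top\Sigma z+\sum_{j=1}^rT^{-j/2}\Big(\frac{\mathsf a_{j+2}(z)}{(j+2)!}+\frac{\mathsf b_j(z)}{j!}\Big)+O\big(T^{-(r+1)(1/2-3\kappa)}\big)\Big\}.$$
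The $j$th term of the sum is $O(T^{-j(1/2-3\kappa)})$. On the unit polydisc centered at $\mathrm iu$, the factor $e^{z^\top\Sigma z/2}$ is bounded. Expand the remaining exponential to order $r$, and differentiate $\nu$ times at $z=\mathrm iu$, using Cauchy's estimates for the remainder. ∎

**Lemma 6.** *Assume (A1) and (A2). Suppose that $1$, $\eta_t$ and, if $p\ge1$, $|\epsilon_t|$ are linearly independent. Put $\alpha(x)=\sum\alpha_{0,i}x^i$, and define $\beta(x)$ and $\gamma(x)$ likewise. If $w\ge1$, suppose that no point is a zero of all three of $\alpha$, $\beta$ and $1-\gamma$, and that one of $\alpha_{0,p},\beta_{0,q},\gamma_{0,w}$ is positive. Then (A3) holds.*

*Proof.* Lemma 1(i) and the bound $\sum\gamma_{0,i}<1$ used only (A1) and (A2). Let $\mathsf L$ be the lag operator. Suppose that
$$u_1(\mathsf L)|\lambda_t|+u_2(\mathsf L)\delta_t+u_3(\mathsf L)h_t$$
is constant, where $u_1,u_2,u_3$ are polynomials that vanish at $0$ and have degrees at most $p,q,w$. Substituting the series for $h_t(\theta_0)$ gives a constant linear combination of past values of $|\lambda|$ and $\delta$.

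At the smallest lag $j$ with a nonzero coefficient, a nontrivial combination of $|\epsilon_{t-j}|$ and $\eta_{t-j}$ would be a function of earlier errors. It would then be constant, which is excluded. So all coefficients vanish:
$$u_1(1-\gamma)=-u_3\alpha,\qquad u_2(1-\gamma)=-u_3\beta.$$
If $w=0$, then $u_3=0$, and hence $u_1=u_2=0$. Otherwise Bézout's identity gives $(u_1,u_2,u_3)=e\cdot(-\alpha,-\beta,1-\gamma)$ for a polynomial $e$ with $e(0)=0$. The degree bounds force $e=0$. ∎
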